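\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{^{\downarrow}}

\title{Strong Uniqueness of the Optimal Fitness-For-Use Noise\\ for Differentially Private Linear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private data release is fit for use when each query meets its own variance target. Xiao, Ding, Wang, Zhang and Kifer proved that exactly one Gaussian covariance $\Sigma^*$ meets such targets while lexicographically minimizing the sorted per-record privacy costs. We strengthen their theorem to a sharp error bound. For every workload, a covariance that is optimal up to a tolerance $\xi$, for targets perturbed by $\zeta$, lies within $C(\sqrt\xi+\zeta)$ of $\Sigma^*$. Both exponents are optimal, and neither depends on the number of tie-breaking levels. We also find the tight rate at which the soft max relaxation converges to $\Sigma^*$, and show that it can miss $\Sigma^*$ when its two smoothing parameters are equal. The constant $C$ depends on the instance and is doubly exponential in the worst case. We approximate $\Sigma^*$ in time polynomial in the input length and $\log C$, and prove that even coarse approximation is PosSLP-hard in general.
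\end{abstract}

\section{Introduction}\label{sec:intro}

Statistical agencies publish tables for specific purposes, and each purpose comes with an accuracy requirement. Xiao et al.~\cite{fitness} modeled this situation as the \emph{fitness-for-use} problem. A publisher adds correlated Gaussian noise to a workload of linear queries, and must keep the variance of every answer below a given target. Each possible record then incurs its own privacy cost. The publisher minimizes the largest of these costs, which fixes the differential privacy parameters, then the second largest, and so on. The later stages preserve budget that can be spent on future queries without changing the privacy parameters.

The main theoretical result of \cite{fitness} is that this process selects a unique covariance $\Sigma^*$. The result concerns exact solutions, whereas a solver works to a tolerance and targets get rounded. For lexicographic problems this is a serious distinction. Slack left at one level can be spent at the next, and on general compact convex sets an arbitrarily small tolerance can move the solution by a fixed amount \cite{ASS}. Even when the error does vanish with the tolerance, a level-by-level analysis can lose a square root at every level.

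We show that neither effect occurs in the fitness-for-use problem. We prove the following.
\begin{itemize}
\item \textbf{Strong uniqueness} (Theorem~\ref{thm:main}). For every workload and target vector $c$, each $\xi$-minimal covariance $\Sigma$ for targets $c'$ satisfies
\[
\|\Sigma-\Sigma^*\|\le C\bigl(\sqrt{\xi}+\|c'-c\|\bigr).
\]
No nondegeneracy assumption is needed, and both exponents are optimal. The theorem of \cite{fitness} is the case $\xi=0$, $c'=c$.
\item \textbf{Convergence of the soft max} (Theorems~\ref{thm:soft} and~\ref{thm:softlower}). The relaxation of \cite{fitness}, with smoothing parameters $t_1,t_2$, has a solution within $O(\log t_1/t_1+t_1/t_2)$ of $\Sigma^*$. Both terms are necessary. In particular, the schedule $t_1=t_2$ of \cite{fitness} can break ties incorrectly, and $t_2=t_1^2$ repairs it.
\item \textbf{The dependence on the instance} (Theorems~\ref{thm:constant} and~\ref{thm:hard}, Corollary~\ref{cor:alg}). The best $C$ is at most doubly exponential, and can be that large. One can compute $\Sigma^*$ to accuracy $\zeta$ in time polynomial in the input length and $\log(C/\zeta)$. The dependence on $C$ cannot be dropped unless PosSLP is in P.
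\end{itemize}

Section~\ref{sec:background} fixes notation, Section~\ref{sec:problem} defines approximate solutions, and Section~\ref{sec:related} reviews earlier work. The error bound is in Section~\ref{sec:theory} and its algorithmic side is in Section~\ref{sec:algorithms}. Section~\ref{sec:conc} lists open questions. Proofs are deferred to the appendix.

\section{Notation and Background}\label{sec:background}

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{|cl|}\hline
$W=LB$ & Workload, an $m\times d$ matrix of rank $k\ge1$.\\
$b_i\in\R^k$ & Column $i$ of the $k\times d$ basis matrix $B$.\\
$v_j\in\R^k$ & Query $j$, that is, row $j$ of the $m\times k$ matrix $L$, transposed.\\
$c\in\R^m$ & Variance targets, all positive.\\
$f_i(\Sigma)=b_i^T\Sigma^{-1}b_i$ & Squared privacy cost of record $i$.\\
$g_j(\Sigma)=v_j^T\Sigma v_j$ & Variance of the answer to query $j$.\\
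$y\dn$ & The vector $y$ sorted in decreasing order.\\
$\|\cdot\|$ & Euclidean norm of a vector, Frobenius norm of a matrix.\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:notation} lists our notation. A \emph{covariance} is a symmetric positive definite $k\times k$ matrix $\Sigma$. On a vector $x$ of $d$ counts, the associated mechanism releases $L(Bx+N(0,\Sigma))$. Its \emph{privacy profile} is $f(\Sigma)=(f_1(\Sigma),\dots,f_d(\Sigma))$, and its \emph{privacy cost} is $\Delta=\max_i\sqrt{f_i(\Sigma)}$. The privacy cost determines the pairs $(\epsilon,\delta)$ for which the mechanism is differentially private, and $\sqrt{f_i(\Sigma)}$ plays the same role for record $i$ alone \cite{fitness}.

We use two elementary facts throughout. First, the $b_i$ span $\R^k$, and so do the $v_j$. Since $\sum_if_i(\Sigma)=\tr(BB^T\Sigma^{-1})$ and $\sum_jg_j(\Sigma)=\tr(L^TL\Sigma)$, the set
\begin{equation}\label{eq:compact}
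\{\Sigma\succ0:\ f_i(\Sigma)\le a,\ g_j(\Sigma)\le a\text{ for all }i,j\}
\end{equation}
is compact for each $a$. Second, for invertible $A$, the change of basis
\begin{equation}\label{eq:basis}
(b_i,v_j,\Sigma)\mapsto(Ab_i,\ A^{-T}v_j,\ A\Sigma A^T)
\end{equation}
preserves every $f_i$ and $g_j$, and changes distances between covariances by a bounded factor.

\section{The Approximate Fitness-for-use Problem}\label{sec:problem}

Call $\Sigma$ \emph{feasible for $c$} if $g_j(\Sigma)\le c_j$ for all $j$. In the refined privacy ordering of \cite{fitness}, $\Sigma\preceq_R\Sigma'$ means that $f(\Sigma)\dn$ is lexicographically at most $f(\Sigma')\dn$. We write $\prec_R$ for the strict relation.

\begin{problem}[\cite{fitness}]\label{prob:exact}
Given an instance $(L,B,c)$, find a feasible covariance that is minimal under $\preceq_R$.
\end{problem}

A solution exists, because we may minimize the continuous functions $f(\Sigma)\dn_1,\dots,f(\Sigma)\dn_d$ in turn over the feasible part of a large set of the form \eqref{eq:compact}. We denote a solution by $\Sigma^*$.

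\begin{theorem}[Xiao et al.~\cite{fitness}]\label{thm:old}
Problem~\ref{prob:exact} has exactly one solution.
\end{theorem}

Our proofs do not use Theorem~\ref{thm:old}. To describe inexact solutions we adopt the additive notion of approximation from the leximin literature \cite{HPRS,Hartman}.

\begin{definition}[$\xi$-minimal covariance]\label{def:approx}
Let $\xi\ge0$. A vector $y'\in\R^d$ \emph{$\xi$-improves} $y\in\R^d$ if, for some position $s$,
\[
(y')\dn_u\le y\dn_u\ \text{ for all }u<s,\qquad\text{and}\qquad (y')\dn_s<y\dn_s-\xi .
\]
A covariance $\Sigma$ is \emph{$\xi$-minimal for $c$} if it is feasible for $c$ and there is no $\Sigma'$, feasible for $c$, such that $f(\Sigma')$ $\xi$-improves $f(\Sigma)$.
\end{definition}

Thus each level is solved to within $\xi$, given the values reached at the earlier levels. The $0$-minimal covariances are exactly the solutions of Problem~\ref{prob:exact}.

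\section{Related Work}\label{sec:related}

Optimized noise for linear queries is the subject of the matrix mechanism \cite{LMHMR} and of factorization mechanisms \cite{ENU}. Since \cite{fitness}, Nikolov and Tang \cite{NT} have shown that correlated Gaussian noise is nearly optimal among unbiased mechanisms. Scalable constructions have been found for structured workloads \cite{XHZK,LNT,He}, and they are exactly optimal among Gaussian mechanisms for marginals \cite{XHZK,LNT}. These works measure privacy by the largest entry of the profile. We know of no earlier quantitative form of Theorem~\ref{thm:old}.

The closest work on stability is by Abernethy, Schapire and Syed \cite{ASS}. They prove that approximate lexicographic optima converge to the exact one on polytopes and, more generally, on compact convex locally simplicial sets. They also give a counterexample cut out of a box by one $2\times2$ semidefinite constraint, so being a semidefinite program is not enough. They show that exponential loss minimizers converge on stable sets, and they obtain a rate for the first two sorted coordinates. Earlier convergence results for exponential penalties are due to Cominetti and San Mart\'in \cite{CSM} for linear programs and to Alvarez \cite{Alvarez} for a class of convex programs. Our sets of profiles are curved, and we obtain optimal rates for the entire solution.

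Hartman et al.~\cite{Hartman} compute approximate leximin solutions with the ordered outcomes method of Ogryczak and \'Sliwi\'nski \cite{OS}. Their guarantee is of the kind in Definition~\ref{def:approx} and does not bound the distance to the optimum. Corollary~\ref{cor:alg} combines that method with our error bound. For general linear matrix inequalities, Sturm's error bound \cite{Sturm} has an exponent that halves with each step of facial reduction. For a single nonlinear program, Robinson \cite{Robinson} proved upper Lipschitz stability under a constraint qualification and a second-order condition. The later levels of Problem~\ref{prob:exact} have no strictly feasible point, so that qualification fails. Our passage from approximate minimality to approximate stationarity is the standard device behind Ekeland's principle \cite{Ekeland}.

PosSLP was introduced by Allender et al.~\cite{ABKM}. Tarasov and Vyalyi \cite{TV} reduced arithmetic circuit comparison to \emph{exact} semidefinite feasibility. Our hardness proof follows the plan that Etessami and Yannakakis \cite{EY} used for Nash equilibria: run a scaled-down circuit, then amplify the sign of its output. Obtaining products from reciprocals is also a known trick (see, e.g., \cite{AAM}). What we add is a way to carry out these steps through tie-breaking between covariances.

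\section{Theoretical Analysis}\label{sec:theory}

We begin with two small workloads that limit what a stability theorem can say. We then state a theorem that meets those limits.

\subsection{Analytical Case Study}\label{sec:case}

Take $L=B=I_2$ and $c=(1,1)$. Every feasible $\Sigma$ has $f_i(\Sigma)\ge1/\Sigma_{ii}\ge1$, and $\Sigma^*=I$. The matrix $\left(\begin{smallmatrix}1&z\\z&1\end{smallmatrix}\right)$ has both profile entries equal to $1/(1-z^2)$. It is therefore $\xi$-minimal with $\xi=z^2/(1-z^2)$, and its distance from $\Sigma^*$ has order $\sqrt\xi$. Moreover, for any workload, scaling $c$ scales $\Sigma^*$. So the error can have order $\sqrt\xi$ in the tolerance and order $\|c'-c\|$ in the targets.

The workload itself has to stay fixed. Take $L=I_3$, $c=(1,1,1)$ and $u=(0,1,\frac12)^T$, and let $B$ have columns $2e_1+\zeta u$, $2e_1-\zeta u$, $e_2$, $e_3$. For $\zeta=0$ we have $\Sigma^*=I$. For $\zeta\ne0$ and feasible $\Sigma$, Cauchy--Schwarz gives
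\[
\tfrac12\bigl(f_1(\Sigma)+f_2(\Sigma)\bigr)=4(\Sigma^{-1})_{11}+\zeta^2u^T\Sigma^{-1}u\ \ge\ \frac{4}{\Sigma_{11}}+\frac{\zeta^2}{\Sigma_{22}}\ \ge\ 4+\zeta^2,
\]
with equality only if $\Sigma e_2=u$. The squared cost $4+\zeta^2$ is attained by the matrix with unit diagonal, $\Sigma_{12}=\Sigma_{13}=0$ and $\Sigma_{23}=\frac12$. Hence $\Sigma^*_{23}=\frac12$ for every $\zeta\ne0$.

\subsection{Strong Uniqueness of the Solution}

\begin{theorem}[Strong Uniqueness]\label{thm:main}
Let $\Sigma^*$ solve Problem~\ref{prob:exact} for an instance $(L,B,c)$. There is a constant $C$ such that, for every $\xi\ge0$, every positive target vector $c'$, and every $\Sigma$ that is $\xi$-minimal for $c'$,
\begin{equation}\label{eq:main}
\|\Sigma-\Sigma^*\|\le C\bigl(\sqrt\xi+\|c'-c\|\bigr).
\end{equation}
\end{theorem}

By Section~\ref{sec:case}, neither exponent can be raised. Since $f$ is smooth, a bound of the same form holds for the whole privacy profile once the right side is small.

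The proof avoids an induction over the levels. Choose a basis in which $\Sigma^*=I$, and suppose approximate solutions approach $I$ too slowly, from a direction $H$. Let $\Pi$ be the projector onto the range of $H$. If $X=\Pi X\Pi$, the move $\Sigma\mapsto(I+X)\Sigma(I+X)^T$ leaves the cost of every column in $\ker H$, and the variance of every query in $\ker H$, exactly unchanged. These columns and queries can therefore be ignored, however high their priority. What remains is a single min-max problem, and its optimality conditions contradict $H\ne0$.

\subsection{The Size of the Constant}

The exponents in \eqref{eq:main} are the same for all instances. The depth of the tie-breaking affects the constant instead.

\begin{theorem}\label{thm:constant}
For a rational instance of encoding length $\ell$, inequality \eqref{eq:main} holds with $C\le2^{2^{\poly(\ell)}}$. For each $n$ there is a rational instance with $m=d=k=O(n)$ and encoding length $\poly(n)$ for which it requires $C\ge2^{2^n}$.
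\end{theorem}

\section{Algorithms}\label{sec:algorithms}

We now ask how $\Sigma^*$ can be found. We first analyze the method of \cite{fitness} and then turn to worst-case running time.

\subsection{The Soft Max Reformulation}

\begin{problem}[\cite{fitness}]\label{prob:soft}
Given $t_1,t_2>0$, let $\widehat\Sigma$ be the covariance that minimizes
\[
\frac1{t_1}\log\sum_i e^{t_1f_i(\Sigma)}+\frac1{t_2}\log\sum_j e^{t_2g_j(\Sigma)/c_j}.
\]
Return $\Sigma_{t_1,t_2}=\widehat\Sigma/\gamma$, where $\gamma=\max_jg_j(\widehat\Sigma)/c_j$.
\end{problem}

Xiao et al.\ motivate this problem\footnote{The display in their Problem 4 omits the second exponential. Their convexity proof and gradient formulas include it.} by observing that a sharp enough soft max orders any two fixed profiles correctly. That observation does not determine the limit of the minimizers. The next two theorems address the limit and the rate.

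\begin{theorem}\label{thm:soft}
For every instance there is a constant $C'$ such that, for all $t_1,t_2\ge2$, Problem~\ref{prob:soft} has a unique solution and
\[
\|\Sigma_{t_1,t_2}-\Sigma^*\|\le C'\Bigl(\frac{\log t_1}{t_1}+\frac{t_1}{t_2}\Bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:softlower}
Let $L=I_2$, $c=(1,1)$ and $t_1,t_2\ge2$. In each case below, $\Sigma^*=I$.
\begin{enumerate}
\item[(a)] If $B=\diag(1,w)$ with $0<w<1$, then $\Sigma_{t,t}=\diag(1,w)$ for every $t\ge 2$.
\item[(b)] If $B=\diag(1,\frac12)$, then $\|\Sigma_{t_1,t_2}-I\|=\Omega(\min\{1,t_1/t_2\})$.
\item[(c)] If $B$ has columns $e_1$, $e_2$, $(e_1+e_2)/\sqrt2$, then $\|\Sigma_{t_1,t_2}-I\|=\Omega(\log t_1/t_1)$ as $t_1\to\infty$, uniformly in $t_2$.
\end{enumerate}
\end{theorem}

Algorithm 1 of \cite{fitness} keeps $t_1=t_2$. In case (a), the minimizers it tracks have profile $(1,w)$, while the optimal profile is $(1,w^2)$. The overall privacy cost is correct, but the second entry is too large by the arbitrary factor $1/w$. With $t_2=t_1^2$, the minimizers converge to $\Sigma^*$ on every instance at the rate $O(\log t_1/t_1)$.

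\subsection{The Complexity of Breaking Ties}

\begin{corollary}\label{cor:alg}
Given a rational instance of encoding length $\ell$, an integer $C\ge1$ for which \eqref{eq:main} holds, and $\zeta\in(0,1)$, one can compute a feasible $\Sigma$ with $\|\Sigma-\Sigma^*\|\le\zeta$ in time $\poly(\ell,\log(C/\zeta))$.
\end{corollary}

It is natural to ask whether $C$ can be removed from the running time. A \emph{straight-line program} starts from $N_0=1$ and forms each $N_s$ as the sum, difference or product of two earlier values. PosSLP asks whether the last value is positive. Comparing a sum of square roots with an integer reduces to it \cite{ABKM}, and it is not known to lie in NP. See \cite{BJ} for conditional evidence that it is hard.

\begin{theorem}\label{thm:hard}
Fix $\theta\in(0,\frac12)$. A straight-line program with output $N$ can be converted in polynomial time to a rational instance with the following property, where $\Delta$ is the privacy cost of $\Sigma^*$. If $N>0$, every entry of $f(\Sigma^*)$ is at least $(1-\theta)\Delta^2$. If $N\le0$, the last entry is at most $\theta\Delta^2$.
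\end{theorem}

So it is PosSLP-hard to tell whether the optimal mechanism nearly exhausts the budget of every record or leaves some record's budget nearly untouched.

\section{Conclusions and Future Work}\label{sec:conc}

The optimal fitness-for-use covariance is stable, with optimal exponents, under solver error and changes to the targets. The soft max relaxation converges to it when the variance term is sharpened faster than the privacy term. Our constants depend on the instance, and the instances that make them large are artificial. It would be useful to bound them for marginals and range queries. We also leave open whether $\Sigma^*$ can be approximated in polynomial time with a PosSLP oracle.

\appendix

\section{Proofs from Section \ref{sec:theory}}

\subsection{Proof of Strong Uniqueness}

We first dispose of the sorting.

\begin{lemma}\label{lem:sort}
Suppose $y,y'\in\R^d$ agree outside a nonempty set $U$ of indices, and $\max_{i\in U}y'_i<\max_{i\in U}y_i-d\xi$. Then $y'$ $\xi$-improves $y$.
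\end{lemma}

\begin{proof}
Let $\alpha=\max_Uy_i$ and $\alpha'=\max_Uy_i'$. Let $z_1\ge\dots\ge z_h$ be the entries outside $U$ that exceed $\alpha'$, so $h+1\le d$. The first $h+1$ entries of $(y')\dn$ are $z_1,\dots,z_h,\alpha'$. The vector $y$ contains the entries $z_1,\dots,z_h,\alpha$. Hence $y\dn_u\ge(y')\dn_u$ for all $u\le h+1$, and these $h+1$ differences sum to at least $\alpha-\alpha'>d\xi$. One of them exceeds $\xi$.
\end{proof}

For a nonzero orthogonal projector $\Pi$, define the nonempty sets
\[
U(\Pi)=\{i:\Pi b_i\ne0\},\qquad V(\Pi)=\{j:\Pi v_j\ne0\}.
\]
A \emph{$\Pi$-weighting} is a pair of nonnegative vectors $p\in\R^d$ and $q\in\R^m$, supported on $U(\Pi)$ and $V(\Pi)$ respectively, with $\sum_ip_i+\sum_jq_j=1$. For any weights we write
\[
P=\sum_ip_ib_ib_i^T,\qquad Q=\sum_jq_jv_jv_j^T,
\]
and similarly $P_n,Q_n$ for weights $p^n,q^n$. The next lemma is the core of Theorems~\ref{thm:main} and~\ref{thm:soft}. Its implied constants may depend on $\Pi$ but not on $n$.

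\begin{lemma}\label{lem:key}
Let $I$ be feasible for $c$, let $\Sigma_n\to I$ be covariances, and let $\eta_n\ge0$ tend to $0$. Suppose that for every nonzero orthogonal projector $\Pi$ and all large $n$ there is a $\Pi$-weighting $(p^n,q^n)$ such that
\begin{align}
&\Pi\,(P_n\Sigma_n^{-1}-\Sigma_nQ_n)\,\Pi=O(\eta_n),\tag{S1}\label{S1}\\
&f_i(\Sigma_n)=\max_{i'\in U(\Pi)}f_{i'}(\Sigma_n)+O(\eta_n)\quad\text{whenever }p_i^n>0,\tag{S2}\label{S2}\\
&g_j(\Sigma_n)=c_j+O(\eta_n)\quad\text{whenever }q_j^n>0.\tag{S3}\label{S3}
\end{align}
Then (a) $I\prec_R\Sigma$ for every $\Sigma\ne I$ that is feasible for $c$, and (b) $\|\Sigma_n-I\|=O(\eta_n)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: limiting weights.}
Fix $\Pi$, and put $U=U(\Pi)$ and $\alpha=\max_{i\in U}f_i(I)$. Any subsequence has a further subsequence along which $p^n$ and $q^n$ have fixed supports $U_0$ and $V_0$ and converge to a $\Pi$-weighting $(p,q)$. Taking limits in \eqref{S1}--\eqref{S3} gives
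\[
G:=\Pi P\Pi=\Pi Q\Pi,\qquad f_i(I)=\alpha\ \ (i\in U_0),\qquad g_j(I)=c_j\ \ (j\in V_0).
\]
The matrix $G$ is positive semidefinite, and
\[
2\tr G=\sum_ip_i\|\Pi b_i\|^2+\sum_jq_j\|\Pi v_j\|^2>0 .
\]
So $G\ne0$, and hence $p\neq0$. Also,
\begin{equation}\label{eq:positive}
\tr(GM)>0\quad\text{for every positive semidefinite $M$ with the same range as $\Pi$.}
\end{equation}

\textbf{Step 2: proof of (a).}
Apply Step 1 to the projector $\Pi$ onto the range of $\Sigma-I$. The matrix $\Sigma^{-1}-I$ has this range too, and so does the positive semidefinite matrix $\Sigma^{-1}+\Sigma-2I$. Therefore
\[
\sum_ip_i\bigl(f_i(\Sigma)-\alpha\bigr)+\sum_jq_j\bigl(g_j(\Sigma)-c_j\bigr)=\tr\bigl(G(\Sigma^{-1}-I)\bigr)+\tr\bigl(G(\Sigma-I)\bigr)>0
\]
by \eqref{eq:positive}. The second sum is at most $0$ by feasibility, so $\max_Uf_i(\Sigma)>\alpha$. For $i\notin U$ we have $\Sigma b_i=b_i$, so $f_i(\Sigma)=f_i(I)$. Lemma~\ref{lem:sort} with $\xi=0$ gives $I\prec_R\Sigma$.

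\textbf{Step 3: proof of (b).}
Let $h_n=\|\Sigma_n-I\|$. If (b) fails, there is a subsequence along which $h_n>0$, $\eta_n=o(h_n)$, and $(\Sigma_n-I)/h_n$ converges to a symmetric matrix $H\ne0$. Thus
\begin{equation}\label{eq:expand}
\Sigma_n=I+h_nH+o(h_n),\qquad\Sigma_n^{-1}=I-h_nH+o(h_n).
\end{equation}
Apply Step 1, within this subsequence, to the projector $\Pi$ onto the range of $H$.

For $j\in V_0$ we have $g_j(\Sigma_n)=c_j+h_nv_j^THv_j+o(h_n)$, so \eqref{S3} forces $v_j^THv_j=0$. For $i\in U_0$ we have $f_i(\Sigma_n)=\alpha-h_nb_i^THb_i+o(h_n)$, so \eqref{S2} forces $b_i^THb_i$ to take one common value $\beta$ on $U_0$. Since $H=\Pi H\Pi$,
\[
\beta\sum_ip_i=\tr(HP)=\tr(HG)=\tr(HQ)=0,
\]
and so $\beta=0$. The supports are fixed, so $\tr(HP_n)=\tr(HQ_n)=0$ holds \emph{exactly} for every $n$ in the subsequence. Now multiply \eqref{S1} by $H$, take the trace, and substitute \eqref{eq:expand}:
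\[
O(\eta_n)=\tr(HP_n\Sigma_n^{-1})-\tr(H\Sigma_nQ_n)=-2h_n\tr(GH^2)+o(h_n).
\]
Dividing by $h_n$ gives $\tr(GH^2)=0$, which contradicts \eqref{eq:positive}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: a convergent sequence of counterexamples.}
If no $C$ works, there are $\xi_n\ge0$, targets $c^n$, and covariances $\Sigma_n$ that are $\xi_n$-minimal for $c^n$, with
\begin{equation}\label{eq:bad}
\|\Sigma_n-\Sigma^*\|>n\eta_n,\qquad\text{where }\eta_n=\sqrt{\xi_n}+\|c^n-c\|.
\end{equation}
Feasibility gives $\tr(L^TL\Sigma_n)\le\sum_jc_j^n$, so $\|\Sigma_n\|=O(1+\eta_n)$. With \eqref{eq:bad}, this forces $\eta_n\to0$. For a small fixed $\lambda>0$, the matrix $\lambda I$ is feasible for $c^n$ for all large $n$. Position $s=1$ in Definition~\ref{def:approx} then gives $\max_if_i(\Sigma_n)\le\max_if_i(\lambda I)+\xi_n$. By \eqref{eq:compact} we may pass to a subsequence along which $\Sigma_n$ converges to a covariance that is feasible for $c$. By \eqref{eq:basis} we may assume that the limit is $I$, at the cost of a constant factor in \eqref{eq:bad}.

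It now suffices to verify \eqref{S1}--\eqref{S3}. Indeed, Lemma~\ref{lem:key}(a) then shows that $\Sigma^*=I$, and part (b) contradicts \eqref{eq:bad}.

\textbf{Step 2: a restricted problem.}
Fix $\Pi$, and write $U=U(\Pi)$ and $V=V(\Pi)$. Let $\mathcal X$ be the space of all $k\times k$ matrices $X$, not necessarily symmetric, with $X=\Pi X\Pi$. For $X\in\mathcal X$ with $\|X\|\le\frac12$, put
\[
\Sigma_n(X)=(I+X)\Sigma_n(I+X)^T .
\]
If $i\notin U$, then $(I+X)^{-1}b_i=b_i$, so $f_i(\Sigma_n(X))=f_i(\Sigma_n)$. If $j\notin V$, then $(I+X)^Tv_j=v_j$, so $g_j(\Sigma_n(X))=g_j(\Sigma_n)$. Among these $X$, let $X_n$ minimize
\begin{equation}\label{eq:prox}
\max_{i\in U}f_i(\Sigma_n(X))+\|X\|^2\qquad\text{subject to}\qquad g_j(\Sigma_n(X))\le c^n_j\quad(j\in V).
\end{equation}
The constraint set is compact and contains $0$, so $X_n$ exists. The covariance $\Sigma_n(X_n)$ is feasible for $c^n$, and its profile agrees with that of $\Sigma_n$ outside $U$. By $\xi_n$-minimality and Lemma~\ref{lem:sort},
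\[
\max_{i\in U}f_i(\Sigma_n(X_n))\ge\max_{i\in U}f_i(\Sigma_n)-d\xi_n .
\]
Comparing $X_n$ with $0$ in \eqref{eq:prox} gives $\|X_n\|^2\le d\xi_n$. So $X_n=O(\eta_n)$, and the bound $\|X\|\le\frac12$ is inactive for large $n$.

\textbf{Step 3: multipliers.}
Rewrite \eqref{eq:prox} as the minimization of $z+\|X\|^2$ with the additional constraints $f_i(\Sigma_n(X))\le z$ for $i\in U$. The Fritz John conditions, which need no constraint qualification, say that some nontrivial nonnegative combination of the gradients of the objective and the active constraints vanishes at the minimizer. Call the coefficients $\lambda_0$, $p_i^n$ and $q_j^n$. The $z$-coordinate gives $\lambda_0=\sum_ip_i^n$. Hence $(p^n,q^n)\ne0$, and we scale it to be a $\Pi$-weighting. Only active constraints carry weight, and $\Sigma_n(X_n)=\Sigma_n+O(\eta_n)$ and $c^n=c+O(\eta_n)$. This proves \eqref{S2} and \eqref{S3}.

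On $\mathcal X$, the function
\[
\Psi_n(X)=\sum_ip_i^nf_i(\Sigma_n(X))+\sum_jq_j^ng_j(\Sigma_n(X))
\]
has gradient $-2\lambda_0X_n=O(\eta_n)$ at $X_n$. Its second derivatives are bounded on $\|X\|\le\frac12$ uniformly in $n$, so its gradient at $0$ is also $O(\eta_n)$. Its derivative at $0$ in the direction $X\in\mathcal X$ is
\[
-2\sum_ip_i^n\,b_i^T\Sigma_n^{-1}Xb_i+2\sum_jq_j^n\,v_j^TX\Sigma_nv_j=-2\tr\bigl(X\,\Pi(P_n\Sigma_n^{-1}-\Sigma_nQ_n)\Pi\bigr).
\]
This proves \eqref{S1}.
\end{proof}

\subsection{Workloads That Perform Arithmetic}\label{app:gates}

The construction in this section is used for Theorems~\ref{thm:constant} and~\ref{thm:hard}.

Split the $k$ coordinates into consecutive \emph{blocks} $0,1,\dots,r$. Assign each column $b_i$ and each query $v_j$ to a block, and require it to vanish on all later blocks. Its part in its own block is its \emph{head}. We require that the column heads of each block span that block, and likewise the query heads. Then $B$ and $L$ have rank $k$.

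Fix a block diagonal covariance $\Sigma^\circ=\diag(T_0,\dots,T_r)$. In the \emph{local problem} of block $s$, we replace $T_s$ by a variable $T\succ0$. Let $\phi(T)$ be the vector of resulting values $f_i$ for the columns of block $s$. The task is to minimize $\phi(T)\dn$ lexicographically, subject to the variance constraints of the queries of block $s$.

\begin{lemma}\label{lem:layers}
Suppose each $T_s$ is the unique solution of its local problem. Suppose also that, in $f(\Sigma^\circ)$, every entry of an earlier block is at least every entry of a later block. Then $\Sigma^*=\Sigma^\circ$.
\end{lemma}

\begin{proof}
Since $\Sigma^\circ$ is feasible, $\Sigma^*\preceq_R\Sigma^\circ$. Assume inductively that $\Sigma^*=\diag(T_0,\dots,T_{s-1},S)$, and write $S=\left(\begin{smallmatrix}T&Z\\Z^T&Y\end{smallmatrix}\right)$ with $T$ on block $s$. (For $s=r$, simply $S=T$.) Then $T$ is feasible for the local problem. The leading block of $S^{-1}$ is
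\[
T^{-1}+T^{-1}Z\,(Y-Z^TT^{-1}Z)^{-1}Z^TT^{-1}.
\]
So the part $y$ of $f(\Sigma^*)$ that belongs to block $s$ satisfies $y\ge\phi(T)$ entrywise. Because the heads span the block, equality holds only if $Z=0$.

The two profiles agree on the earlier blocks. Deleting these common entries preserves their order, since the order is decided by the largest value whose multiplicities differ. After the deletion, the sorted profile of $\Sigma^\circ$ begins with $\phi(T_s)\dn$. That of $\Sigma^*$ begins with a vector that is entrywise at least $y\dn$. Thus $\phi(T)\dn\le y\dn\le\phi(T_s)\dn$ lexicographically. Local uniqueness gives $T=T_s$. Then $y=\phi(T)$, so $Z=0$.
\end{proof}

We use three kinds of blocks. In each case we find the unique local solution, given the solutions of the earlier blocks. Entries that are not mentioned are zero.

\paragraph{Cells.}
A \emph{cell} has one coordinate, one column and one query, both with head $1$. Its local solution is the largest variance that its query allows. A cell of variance $1+x$ is a \emph{register holding $x$}. Suppose the query has entries $\lambda_u$ on earlier registers holding $x_u$, and has target $\beta+\sum_u\lambda_u^2$ with $\beta>0$. Then the variance of the cell is $\beta-\sum_u\lambda_u^2x_u$, provided this is positive.

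In this way we can negate a register, and copy it by negating twice. For positive integers $a,a'$, we obtain the coefficient $-a/a'$ from $aa'$ copies with $\lambda_u=1/a'$. So any fixed rational affine function of small inputs, with a positive constant term, can be made the variance of a cell using $O(1)$ cells.

\paragraph{Fractions.}
Let $\mu(x)=x/(1+2x)$. Given a register holding $x$ with $|x|\le\frac1{10}$, create cells of variances $\frac34$, $1+x$ and $3+9x$. Add a block of dimension two. Its queries are $(1,1)$ and $(1,-1)$, each with target $2$. Its first column has head $(1,0)$ and entry $1$ on the first new cell. Its second column has head $(0,1)$ and entry $1$ on each of the other two. The local constraint is $T_{11}+T_{22}+2|T_{12}|\le2$, and
\[
\phi_1=\frac43+(T^{-1})_{11},\qquad\phi_2=\frac1{1+x}+\frac1{3+9x}+(T^{-1})_{22}.
\]
For $z=\mu(x)$ we have $\frac1{1+z}=\frac23+\frac1{3+9x}$ and $\frac1{1-z}=2-\frac1{1+x}$. So $\diag(1+z,1-z)$ is feasible and gives $\phi_1=\phi_2=2+\frac1{3+9x}$. Since $(T^{-1})_{ii}\ge1/T_{ii}$, any $T$ that does as well has $T_{11}\ge1+z$ and $T_{22}\ge1-z$. The constraint then forces $T=\diag(1+z,1-z)$. A further cell, whose query has entries $(0,1)$ on this block and target $2$, is a register holding $\mu(x)$.

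The identities
\[
x^2=\tfrac12\,\mu\Bigl(-\tfrac12\bigl(\mu(x)+\mu(-x)\bigr)\Bigr),\qquad xy=\tfrac14\bigl((x+y)^2-(x-y)^2\bigr)
\]
now give exact multiplication of small numbers with $O(1)$ blocks.

\paragraph{Switches.}
Suppose registers hold $x$ and $y$, with $0<|x|\le\frac1{10}$ and $x^2\le|y|\le\frac1{10}$. Create four registers holding $x,-x,y,-y$, and add a block of dimension two.
\begin{itemize}
\item Its first query has head $(1,0)$ and entry $1$ on the register $-x$. Its second has head $(0,1)$ and entry $1$ on the register $x$. Both targets are $2$.
\item Its first column has head $(1,\frac12)$ and entry $1$ on the registers $-x$ and $-y$. Its second has head $(\frac12,1)$ and entry $1$ on the registers $x$ and $y$.
\end{itemize}
The local constraints are $T_{11}\le1+x$ and $T_{22}\le1-x$, and
\begin{align*}
\phi_1&=\frac1{1-x}+\frac1{1-y}+\frac1{T_{11}}+\frac{(T_{12}-T_{11}/2)^2}{T_{11}\det T},\\
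\phi_2&=\frac1{1+x}+\frac1{1+y}+\frac1{T_{22}}+\frac{(T_{12}-T_{22}/2)^2}{T_{22}\det T}.
\end{align*}
Suppose first that $y\ge x^2$. Let $T^\circ$ have diagonal $(1+x,1-x)$ and off-diagonal entry $(1+x)/2$. Then $(1-x)\det T^\circ=(1-x^2)(3-5x)/4\ge\frac12$, so
\[
\phi_1(T^\circ)-\phi_2(T^\circ)=\frac{2y}{1-y^2}-\frac{x^2}{(1-x)\det T^\circ}\ge2y-2x^2\ge0 .
\]
Any feasible $T$ that does as well as $T^\circ$ therefore has $\phi_1(T)\le\phi_1(T^\circ)$. This forces $T_{11}=1+x$, $T_{12}=T_{11}/2$ and $\phi_1(T)=\phi_1(T^\circ)$. With these entries fixed, the last two terms of $\phi_2$ sum to $\frac1{4T_{11}}+\frac{9/16}{T_{22}-T_{11}/4}$, which is strictly decreasing in $T_{22}$. Hence $T=T^\circ$.

Exchanging the two coordinates replaces $(x,y)$ by $(-x,-y)$, which settles the case $y\le-x^2$. In both cases $T_{11}+T_{22}=2$ and $2T_{12}=1+\sgn(y)x$. A further cell, whose query has entries $(1,-1)$ on this block and target $2$, is a register holding $\sgn(y)\,x$.

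\paragraph{Assembly.}
Let blocks $1,\dots,r$ be of these kinds, with all registers at most $\frac1{10}$ in absolute value and all cell variances at least $\frac12$. Then each entry of each $\phi$ computed above is at most $4$. Choose an integer $\Lambda\ge2$. Add a block $0$ with one coordinate, query $1$, target $1$ and column $\Lambda+r$, so that $T_0=1$. Give each column of block $s\ge1$ the entry $\Lambda+r-s$ on block $0$.

This adds the same constant to all entries of $\phi$ in block $s$, so the local solutions do not change. The profile entries of block $s$ now lie in
\[
\bigl[(\Lambda+r-s)^2,\ (\Lambda+r-s)^2+4\bigr],
\]
and these intervals are disjoint and decreasing in $s$. By Lemma~\ref{lem:layers}, $\Sigma^*$ is the block diagonal matrix of the local solutions. Its squared privacy cost is $(\Lambda+r)^2$, all of its profile entries are at least $\Lambda^2$, and $m=d=k$.

\paragraph{Amplification.}
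Each addition or multiplication uses a fixed arrangement of blocks, whose registers are $O(\rho)$ when its inputs are at most $2\rho$ in absolute value. Fix a rational constant $\rho\in(0,\frac1{20}]$ so small that all such operations meet the size conditions above. Put $\rho_s=\rho^{2^s}$. Repeated squaring gives registers holding $\rho_0,\dots,\rho_n$.

Suppose another register holds $y_n$ with $\rho_n\le|y_n|\le2\rho$. For $s=n,\dots,1$, apply a switch to $x=\rho_{s-1}$ and $y=y_s$, and call its output $y_{s-1}$. Inductively $|y_s|\ge\rho_s=\rho_{s-1}^2$, so each switch is valid and $y_{s-1}=\sgn(y_n)\rho_{s-1}$. With $O(n)$ blocks we obtain a register holding
\begin{equation}\label{eq:amplify}
y_0=\sgn(y_n)\,\rho .
\end{equation}

\subsection{Proof of Theorem \ref{thm:constant}}

\textbf{Lower bound.}
Build the registers $\rho_0,\dots,\rho_n$, let $y_n$ be a fresh copy of $\rho_n$, and amplify its sign. Assemble with $\Lambda=2$. This instance has $k=O(n)$ and encoding length $\poly(n)$, and its last register holds $\rho$. Obtain $c'$ by lowering the target of the register $y_n$ by $2\rho_n$. For $c'$ that register holds $-\rho_n$, so by \eqref{eq:amplify} the last register holds $-\rho$. The two solutions are at distance at least $2\rho$. Inequality \eqref{eq:main} with $\xi=0$ gives $C\ge\rho/\rho_n\ge2^{2^n}$ for $n\ge1$.

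\medskip\noindent\textbf{Upper bound.}
We use quantifier elimination over the reals \cite[Theorem 14.16]{BPR} in the following form. Take a formula with one free variable and two quantifier blocks of at most $n$ variables each, whose integer polynomials have degree at most $D\ge2$ and coefficients of at most $\tau$ bits. It is equivalent to a quantifier-free formula whose integer polynomials have coefficients of $\tau D^{O(n^2)}$ bits.

A number $C$ is valid in \eqref{eq:main} exactly when the following holds. For all $\xi\ge0$, all positive $c'$, all $\Sigma$ feasible for $c'$ and all $\Sigma^\dagger$ feasible for $c$, one of these is true: some covariance feasible for $c'$ $\xi$-improves the profile of $\Sigma$; some covariance feasible for $c$ $0$-improves the profile of $\Sigma^\dagger$; or \eqref{eq:main} holds with $\Sigma^\dagger$ in place of $\Sigma^*$.

Sorting is expressed by Boolean combinations of pairwise comparisons, inverses by adjugates, and square roots by extra universally quantified variables. So this is a $\forall\exists$ formula with $n,D,\tau\le\poly(\ell)$. By Theorem~\ref{thm:main} it defines a nonempty half-line. The endpoint must be a root of a nonzero polynomial in the quantifier-free formula, whose coefficients have $2^{\poly(\ell)}$ bits. By Cauchy's root bound, the endpoint is at most $2^{2^{\poly(\ell)}}$. \qed

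\section{Proofs from Section \ref{sec:algorithms}}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
\textbf{Step 1: the minimizer.}
For $t_1,t_2\ge2$, the objective exceeds $\max_if_i+\max_jg_j/c_j$ by an amount between $0$ and $\log(dm)$. By \eqref{eq:compact}, minimizers exist and lie in a compact set of covariances that does not depend on $t_1,t_2$. Hence $\gamma$ lies between two positive constants, and the outputs also lie in a fixed compact set of covariances.

In a symmetric direction $J\neq0$, the second derivative of $f_i$ is $2b_i^T\Sigma^{-1}J\Sigma^{-1}J\Sigma^{-1}b_i\ge0$. It is positive for some $i$, because the $b_i$ span $\R^k$. The soft max is convex and has positive partial derivatives. So the objective is strictly convex, and its minimizer is unique.

Write $\Sigma=\Sigma_{t_1,t_2}$, so that $\max_jg_j(\Sigma)/c_j=1$. The gradient vanishes at $\widehat\Sigma=\gamma\Sigma$, which gives
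\begin{equation}\label{eq:stationary}
P\Sigma^{-1}=\Sigma Q,\qquad\text{where}\quad p_i=\frac{e^{t_1f_i(\Sigma)/\gamma}}{\sum_{i'}e^{t_1f_{i'}(\Sigma)/\gamma}},\quad q_j=\frac{\gamma^2}{c_j}\cdot\frac{e^{\gamma t_2g_j(\Sigma)/c_j}}{\sum_{j'}e^{\gamma t_2g_{j'}(\Sigma)/c_{j'}}}.
\end{equation}
For a constant $K$ that depends only on the instance,
\begin{equation}\label{eq:weights}
p_i\ge e^{-Kt_1},\qquad q_j\le K\exp\bigl(-\gamma t_2(1-g_j(\Sigma)/c_j)\bigr).
\end{equation}

\textbf{Step 2: the rate.}
Let $\eta=\log t_1/t_1+t_1/t_2$. If no $C'$ works, there is a sequence of parameters along which $\|\Sigma-\Sigma^*\|/\eta\to\infty$. The outputs are bounded, so $\eta\to0$ and $t_1\to\infty$. After passing to a subsequence and changing basis, we may assume that $\Sigma\to I$, and $I$ is feasible. As in the proof of Theorem~\ref{thm:main}, it suffices to verify \eqref{S1}--\eqref{S3}.

Fix $\Pi$. In \eqref{eq:stationary}, set to zero the weights outside $U=U(\Pi)$ and $V(\Pi)$. The identity $\Pi(P\Sigma^{-1}-\Sigma Q)\Pi=0$ remains exact, because the deleted terms contain a factor $\Pi b_i=0$ or $v_j^T\Pi=0$. Let $\omega$ be the total remaining weight, so that $\omega\ge\max_Up_i\ge e^{-Kt_1}$.

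Next set to zero all weights below $\omega/t_1$. This removes at most $(d+m)\omega/t_1$, which is at most $\omega/2$ for large $t_1$. Rescale the surviving weights to total $1$. The result is a $\Pi$-weighting that satisfies \eqref{S1} with error $O(1/t_1)$.

In terms of the original weights, a surviving column $i$ satisfies
\[
\frac1{t_1}\le\frac{p_i}{\max_{U}p_{i'}}=\exp\Bigl(-\frac{t_1}\gamma\bigl(\max_{U}f_{i'}(\Sigma)-f_i(\Sigma)\bigr)\Bigr).
\]
This is \eqref{S2} with error $O(\log t_1/t_1)$. A surviving query $j$ has $q_j\ge e^{-Kt_1}/t_1$. By \eqref{eq:weights}, $0\le1-g_j(\Sigma)/c_j=O(t_1/t_2)$, which is \eqref{S3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:softlower}]
A feasible $\Sigma$ has $(\Sigma^{-1})_{11}\ge1$ and $(\Sigma^{-1})_{22}\ge1$, with equality in both only at $I$. Together with $f_3(I)=1$ in case (c), this gives $\Sigma^*=I$ in all three cases.

(a) At $\diag(1,w)$, both the profile and the vector of variances equal $(1,w)$. With $t_1=t_2$ and $\gamma=1$ we get $p=q$, and then \eqref{eq:stationary} holds. By convexity, this matrix is the minimizer.

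(b) The objective is unchanged when the off-diagonal entry is negated. By uniqueness, the output is $\diag(\sigma_1,\sigma_2)$ with $\sigma_1,\sigma_2\le1$. Equation \eqref{eq:stationary} reads $p_1=\sigma_1^2q_1$ and $p_2=4\sigma_2^2q_2$. Dividing and taking logarithms,
\[
\frac{t_1}\gamma\Bigl(\frac1{\sigma_1}-\frac1{4\sigma_2}\Bigr)=\gamma t_2(\sigma_1-\sigma_2)+2\log\frac{\sigma_1}{2\sigma_2}.
\]
If $\sigma_2<\frac12$, we are done. Otherwise the left side is at least $t_1/(2\gamma)$ and the logarithm is at most $0$. So $1-\sigma_2\ge\sigma_1-\sigma_2\ge t_1/(2\gamma^2t_2)$, and $\gamma$ is bounded.

(c) By uniqueness and the symmetry between the two coordinates, the output is $\left(\begin{smallmatrix}1&z\\z&1\end{smallmatrix}\right)$ and $q_1=q_2$. Equation \eqref{eq:stationary} becomes $P=q_1\Sigma^2$, so $p_3=4q_1z$ and $p_1=q_1(1-z)^2$. In particular, $z>0$. Since $f_1-f_3=z/(1-z^2)$,
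\[
\frac{4z}{(1-z)^2}=\exp\Bigl(-\frac{t_1}\gamma\cdot\frac z{1-z^2}\Bigr).
\]
Let $t_1\ge4$. If $z>t_1^{-1/2}$, we are done. Otherwise the left side is at most $16t_1^{-1/2}$, and so $z\ge\frac{3\gamma}{4t_1}\bigl(\frac12\log t_1-\log16\bigr)$. Since $\gamma$ is bounded below, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Let $\xi$ be the largest power of two that is at most $(\zeta/C)^2$. By Theorem~\ref{thm:main}, it suffices to find a $\xi$-minimal covariance in time $\poly(\ell,\log(1/\xi))$. We use the ordered outcomes method \cite{OS,Hartman}, and leave slack at each stage to control the bit complexity.

Let $F_s(\Sigma)$ be the sum of the $s$ largest entries of $f(\Sigma)$, which is a convex function. Choose a rational $\lambda>0$ of length $\poly(\ell)$ such that $2\lambda I$ is feasible, and let $a=1+2\max_if_i(\lambda I)$. Let $\mathcal K_0$ be the set of feasible covariances with $\max_if_i\le a$. It is compact and convex, contains the ball of radius $\lambda/2$ about $\lambda I$, and lies in a ball of radius $2^{\poly(\ell)}$. For $s=1,\dots,d$, let $\nu_s$ be the minimum of $F_s$ on $\mathcal K_{s-1}$. Choose $\tau_s\in[\nu_s+\xi/2,\ \nu_s+\xi]$ as described below, and set
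\[
\mathcal K_s=\{\Sigma\in\mathcal K_{s-1}:F_s(\Sigma)\le\tau_s\}.
\]

Every $\Sigma\in\mathcal K_d$ is $\xi$-minimal. Indeed, suppose the profile of a feasible $\Sigma'$ $\xi$-improves that of $\Sigma$ at position $s$. Then $\Sigma'\in\mathcal K_{s-1}$ and $F_s(\Sigma')<\tau_s-\xi\le\nu_s$, which is impossible.

We have $0\le F_s\le da$ on $\mathcal K_0$. So for $\tau\ge\nu_s+\xi/4$, the set $\{\Sigma\in\mathcal K_{s-1}:F_s\le\tau\}$ contains $\mathcal K_{s-1}$ shrunk by the factor $\xi/(4da)$ about a minimizer of $F_s$. By induction, it contains a ball of radius $\frac\lambda2(\xi/(4da))^d$. All these sets have exact rational separation oracles: test positive definiteness, and then use a subgradient of a violated constraint. Given such an oracle, the ellipsoid method \cite[Section 3.2]{GLS} finds a point of a convex set in time polynomial in the dimension and the logarithms of its outer radius and inverse inner radius.

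Run with the radii above, the method succeeds when $\tau\ge\nu_s+\xi/4$ and fails when $\tau<\nu_s$. Binary search over the multiples of $\xi/4$ in $[-1,da+1]$ finds a success at some $\tau$ and a failure at $\tau-\xi/4$. Then $\nu_s\le\tau<\nu_s+\xi/2$, and we take $\tau_s=\tau+\xi/2$. One last run finds a point of $\mathcal K_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Extend the program so that its last value is $N_n=2N-1$. This integer is nonzero, and it is positive exactly when $N>0$. Induction gives $|N_u|\le2^{2^u}$. So, in the notation of Appendix~\ref{app:gates}, $|\rho_sN_u|\le(2\rho)^{2^s}\le2\rho$ whenever $u\le s$.

At stage $s$ we have registers holding $\rho_sN_0,\dots,\rho_sN_s$, the first of which is $\rho_s$. Stage $0$ is a single cell with target $1+\rho$. To advance, multiply each of these registers by $\rho_s$. If $N_{s+1}=N_uN_{u'}$, also multiply $\rho_sN_u$ by $\rho_sN_{u'}$. If $N_{s+1}=N_u\pm N_{u'}$, instead form $\rho_{s+1}N_u\pm\rho_{s+1}N_{u'}$. After $O(n^2)$ blocks, a register holds $y_n=\rho_nN_n$, and $\rho_n\le|y_n|\le2\rho$. By \eqref{eq:amplify}, we obtain a register holding $y_0=\sgn(N_n)\rho$.

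Let $r$ be the number of blocks so far, and assemble them with an integer $\Lambda=O(r/\theta)$ such that $\Lambda\ge2r/\theta$. Then $\Lambda^2\ge(1-\theta)(\Lambda+r)^2$. Fix an integer $\lambda$ with $1+2\rho\lambda^2\ge1/\theta$, and append one more block with a single coordinate. Its query has head $1$, entry $\lambda$ on the register $y_0$, and target $1+\lambda^2(1+\rho)$. Its column has head $\Lambda$ and no other nonzero entry.

The local solution of this block is the variance $1+\lambda^2(\rho-y_0)$. So its profile entry is $\Lambda^2$ if $N>0$, and at most $\theta\Lambda^2$ otherwise. In either case it does not exceed any earlier entry, so Lemma~\ref{lem:layers} applies to the full instance. Hence $\Delta^2=(\Lambda+r)^2$ and all the earlier entries are at least $\Lambda^2\ge(1-\theta)\Delta^2$. The last entry is at least $(1-\theta)\Delta^2$ if $N>0$, and at most $\theta\Delta^2$ otherwise.
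\end{proof}

\end{document}
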